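# The Score Matching Gap of Diffusion Models, Point by Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained through a bound: the Kullback–Leibler (KL) divergence from the data to the model is at most the score matching loss $\mathcal L$. This controls an average of log-likelihood ratios. We ask whether the bound also holds at individual data points, and which noise levels can make it fail. We show that $\mathcal L$ is a sharp threshold, for arbitrary score networks and with errors measured under the data. Under a Poincaré inequality, the output law dominates $e^{-\mathcal L}$ times a law whose KL divergence is at most an exponentially discounted loss. Both constants are optimal, and this property characterizes the Poincaré inequality. Above the threshold, a logarithmic Sobolev inequality makes the discount *doubly* exponential, and we find its optimal rate. Below the threshold, no discount is possible. A version with absolute constants holds without functional inequalities and for every discretized sampler.

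## 1. Introduction

Diffusion models (DMs) sample from a data distribution $\mu$ by reversing a noising process $(X_t)_{t\in[0,T]}$ with marginals $\mu_t$. The reversal involves the score $s$, which is replaced by a network $s^\theta$. Its initial law $\mu_T$ is replaced by a law $\pi$, usually the standard Gaussian $\gamma^d$. We write $\nu$ for the law of the output.

**The score matching bound.** With $\varepsilon_t=s^\theta(t,\cdot)-s(t,\cdot)$, Song et al. (2021) proved that
$$
\mathrm{KL}(\mu|\nu)\le \mathcal L:=\frac14\int_0^T\mathbb E\|\varepsilon_t(X_t)\|^2\,dt+\mathrm{KL}(\mu_T|\pi). \tag{1}
$$
Dupuis et al. (2026) call the difference between the two sides the *score matching gap*. They show that it can nearly vanish, and they reduce it under further assumptions by discounting high noise levels.

**The pointwise gap.** The score matching gap is the $\mu$-average of
$$
G(x):=\mathcal L-\log\frac{d\mu}{d\nu}(x).
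$$
Two very different models can have the same average. One may underweight every data point by the factor $e^{-\mathcal L}$. Another may nearly omit part of the data, where $G$ is then very negative. This leads to our question:

<p align="center"><i>Can the gap be negative at individual data points, and which noise levels are responsible?</i></p>

Existing discounted bounds do not answer it. In Dupuis et al. (2026), the forward KL bounds need regularity of the network, and the reverse KL bounds need the error under the model, or its exponential moments. Exponential moments are also used by Pedrotti et al. (2024). The forgetting bounds of Strasman et al. (2026) measure the error under the model.

The closest result is due to Giapitzakis et al. (2026). If $\mu$ has Poincaré constant $\rho_0$ and the mean-square score error is at most $\epsilon^2$ at all times, they prove $\mathrm{TV}(\mu,\nu)\lesssim\epsilon\sqrt{1+\log(1+\rho_0)}+\epsilon^2T$, up to initialization. The last term is an undiscounted loss. Their bound therefore allows a fraction of order $\mathcal L$ of the data to be lost, and it is vacuous when $\mathcal L\ge1$.

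**Contributions.** We show that high-noise errors can only underweight the data almost uniformly. If $\mu$ has Poincaré constant $\rho_0$, then for every network and every value of $\mathcal L$ there is a probability measure $\tilde\nu$ with $\nu\ge e^{-\mathcal L}\tilde\nu$ and
$$
\mathrm{KL}(\mu|\tilde\nu)\le\frac12\int_0^T\sqrt{\eta(t)}\;\mathbb E\|\varepsilon_t(X_t)\|^2dt+\sqrt{\eta(T)}\,\mathrm{KL}(\mu_T|\pi),\qquad \eta(t)=\frac{\rho_0}{\rho_0+e^{2t}-1}. \tag{2}
$$
The weight is the one that Dupuis et al. obtain for the reverse KL. Here the divergence is the forward one, the error is measured under the data, and a Poincaré inequality suffices. Inequality (2) also implies the total variation bound above.

Under a logarithmic Sobolev inequality, we bound $\mu(G\le-r)$ by a loss with weight $\exp(-\alpha/\eta(t))$ for every $\alpha<r$, and we show that $\alpha>r$ is impossible. Section 4 treats general data and samplers. All constants are free of explicit dependence on the dimension.

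| Threshold for $\log\frac{d\mu}{d\nu}$ | Functional inequality | Quantity bounded | Admissible weights |
|---|---|---|---|
| $\mathcal L-r$ | any | probability of exceeding it | none that decays |
| $\mathcal L$ | Poincaré | trimmed KL | $H(w)\le1$, e.g. $\eta^q/(1-q)$ |
| $\mathcal L+r$ | log-Sobolev | probability of exceeding it | $Ce^{-\alpha/\eta}$, $\alpha<r$ |
| $4\mathcal L$, any sampler | none | trimmed KL | $4H_\mu(w)\le1$ |

*Table 1. Summary, for $r>0$ and $0\le q<1$. The trimmed KL, $H$ and $H_\mu$ are defined in Sections 2.3, 3.2 and 4.*

**Technical innovations.** The entropy flow for $\mathrm{KL}(\mu|\nu)$ contracts when the *model* satisfies a functional inequality. We replace the entropy by a clipped and recentered functional that only requires the *data* to satisfy one. The doubly exponential rate comes from perturbed forms of reverse and direct hypercontractivity (Borell, 1982; Gross, 1975), applied in succession. Proofs are in the appendix.

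**Notation.** We set $\phi(x)=e^x-1-x$, $x_\pm=\max(\pm x,0)$ and $a\wedge b=\min(a,b)$.

## 2. Setup and Technical Background

### 2.1 Background on Diffusion Models

Let $\mu$ be a law on $\mathbb R^d$ with finite second moment that is not a point mass. Let $dX_t=-X_tdt+\sqrt2\,dB_t$ with $X_0\sim\mu$. We write $p_t$ for the density of $\mu_t$ and $s(t,\cdot)=2\nabla\log(p_t/\gamma^d)$.

A *model* consists of a law $\pi$ with positive density and a locally bounded measurable field $s^\theta$ on $(0,T]\times\mathbb R^d$. We only require that
$$
dY_t=\big(-Y_t+s^\theta(T-t,Y_t)\big)dt+\sqrt2\,dB_t,\qquad Y_0\sim\pi,
$$
have a weak solution that is continuous on $[0,T]$. We set $\nu_t=\mathrm{Law}(Y_{T-t})$ and $\nu=\nu_0$.

The *loss measure* on $[0,T]$ is
$$
\ell(dt)=\dot\ell(t)\,dt+\mathrm{KL}(\mu_T|\pi)\,\delta_T,\qquad \dot\ell(t)=\tfrac14\mathbb E\|\varepsilon_t(X_t)\|^2 .
$$
Its total mass is $\mathcal L$, which we assume finite. A *weight* is a non-increasing function $w:[0,T]\to(0,\infty)$, and $\mathcal L_w=\int w\,d\ell$.

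### 2.2 Poincaré and Logarithmic Sobolev Inequalities

A law $\zeta$ satisfies the $\rho$-Poincaré inequality ($\rho$-PI) if $\mathrm{Var}_\zeta(g)\le\rho\int\|\nabla g\|^2d\zeta$ for all $g\in C_c^\infty$. It satisfies the stronger $\rho$-LSI if $\mathrm{Ent}_\zeta(g^2)\le2\rho\int\|\nabla g\|^2d\zeta$. For laws with a density, both extend to bounded Lipschitz $g$.

We allow a constant $\rho_t\in(0,\infty]$ for each $\mu_t$, with $1/\rho_t$ continuous on $[0,T]$, and set
$$
\eta(t)=\exp\Big(-\int_0^t\frac{2\,du}{\rho_u}\Big).
$$
There are two standard examples (see Bakry et al., 2014, for the tools).

- If $\mu$ satisfies the $\rho_0$-PI or the $\rho_0$-LSI, then $\mu_t$ does with $\rho_t=e^{-2t}\rho_0+1-e^{-2t}$. This gives the function $\eta$ in (2).
- Suppose that $\mu$ is supported in a ball of radius $R$, and put $\sigma^2=e^{2t}-1$. The log-density of $e^tX_t$ has Hessian at most $-(\sigma^{-2}-R^2\sigma^{-4})I$. The Bakry–Émery criterion gives the LSI with $\rho_t=e^{-2t}\sigma^4/(\sigma^2-R^2)_+$, hence $\eta(t)\le 1\wedge (eR^2/\sigma^2)$.

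The second example includes multimodal data and data on manifolds.

### 2.3 The Trimmed Divergence

**Definition 2.1.** For $c\ge0$, let
$$
\mathrm{KL}_c(\mu|\nu)=\min\{\mathrm{KL}(\mu|\tilde\nu):\ \tilde\nu\text{ a probability measure},\ \tilde\nu\le e^c\nu\}.
$$

Thus one keeps the best fraction $e^{-c}$ of the generated mass, and $\mathrm{KL}_0=\mathrm{KL}$. The minimum is attained (Appendix A.1). Such trimmings are studied by Álvarez-Esteban et al. (2012), and clipped likelihood ratios go back to Huber (1965).

## 3. Theoretical Study of the Pointwise Gap

We begin with a negative result: no threshold below $\mathcal L$ is compatible with a decaying weight.

**Proposition 3.1.** *For every $\mu$ and $L>0$, there is a sequence of models with $\pi=\gamma^d$ and $T\to\infty$ along which:*

1. *$\mathcal L\to L$, and $\ell([0,t])\to0$ for every fixed $t$;*
2. *$G\to0$ in $\mu$-probability, and $\liminf\mathrm{KL}_c(\mu|\nu)\ge L-c$ for every $c\ge0$.*

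Along this sequence, $\mathcal L_w\to0$ for every weight on $[0,\infty)$ that vanishes at infinity. Yet for each $r>0$, the log-likelihood ratio exceeds $\mathcal L-r$ with probability tending to one.

### 3.1 A Flow for Functionals of the Likelihood Ratio

We call the setting *regular* if $\mu$ is itself a positive-time marginal of the noising process, $\varepsilon\in C_c^\infty((0,T)\times\mathbb R^d)$, and $\log(d\pi/d\mu_T)$ is smooth and constant outside a compact set. Appendix A.1 reduces our theorems to this case.

**Lemma 3.2.** *In the regular setting, $u_t=\log(d\nu_t/d\mu_t)$ is smooth, and $u_t$ and $\nabla u_t$ are uniformly bounded. Let $v_t=e^{u_t}$, and let $f$ be $C^1$ and piecewise $C^2$ on $(0,\infty)$. Then, with $\psi=v_t^2f''(v_t)$,*
$$
\frac{d}{dt}\int f(v_t)\,d\mu_t=\int\psi\,\big(\|\nabla u_t\|^2-\langle\varepsilon_t,\nabla u_t\rangle\big)\,d\mu_t .
$$

Computations of this kind are classical (Bogachev et al., 2016), and $f=-\log$ gives the entropy flow of Dupuis et al. (2026). The error term is controlled by $\dot\ell$ whenever $\psi$ is bounded. We therefore look for functions $f$ with bounded $\psi$ that still contract.

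### 3.2 The Sharp Bound under a Poincaré Inequality

Let $\Lambda$ be the probability measure on $[0,T]$ with $\Lambda([t,T])=\eta(t)$. It has an atom at $T$. Set
$$
H(w)=\int\frac{\Lambda(dt)}{w(t)} .
$$

**Theorem 3.3.** *Suppose that each $\mu_t$ satisfies the $\rho_t$-PI. Then, for every model and every weight,*
$$
\mathrm{KL}_{\mathcal L}(\mu|\nu)\le H(w)\,\mathcal L_w .
$$

A weight is thus admissible as soon as its harmonic mean under $\Lambda$ is at least one. For $0\le q<1$, the choice $w=\eta^q/(1-q)$ on $[0,T)$ and $w(T)=\eta(T)^q$ has $H(w)=1$. The case $q=1/2$ is (2). If all errors occur at noise levels above $t$, optimizing over $w$ gives the bound $\eta(t)\mathcal L$.

By Proposition 3.1, the trimming level cannot be lowered to $\vartheta\mathcal L$ with $\vartheta<1$, even if the right-hand side is multiplied by a constant. Proposition 4.2 shows that $H(w)$ is also optimal.

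**Corollary 3.4.** *In the same setting, with $K=H(w)\mathcal L_w$,*
$$
\int\phi(-G_-)\,d\mu\le K,\qquad \int G_-\,d\mu\le K+\sqrt{K/2},\qquad \mathrm{TV}(\mu,\nu)\le1-e^{-\mathcal L}+e^{-\mathcal L}\sqrt{K/2}.
$$

The negative part of the gap is therefore controlled by the discounted loss alone, however large $\mathcal L$ is. If $\mu$ satisfies the $\rho_0$-PI, $\dot\ell\le\epsilon^2$ and $\pi=\mu_T$, then (2) gives $K\le\epsilon^2(2+(\log\rho_0)_+)$. The last inequality then recovers the bound of Giapitzakis et al. (2026) with explicit constants.

### 3.3 Doubly Exponential Decay under LSI

Any fixed slack above $\mathcal L$ changes the nature of the decay.

**Theorem 3.5.** *Suppose that each $\mu_t$ satisfies the $\rho_t$-LSI, and let $0<\alpha<r$. There is a constant $C$, depending only on $(\alpha,r)$, such that every model satisfies*
$$
\mu(G\le-r)\le C\int e^{-\alpha/\eta(t)}\,\ell(dt).
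$$
*No such constant exists for $\alpha>r$, even for Gaussian data, exact scores and $\pi=\gamma^d$.*

**Time decay analysis.** If $\mu$ satisfies the $\rho_0$-LSI, Theorem 3.5 gives, for every Borel set $A$,
$$
\mu(A)\le e^{\mathcal L+r}\,\nu(A)+C\int\exp\Big(-\alpha\,\frac{e^{2t}-1}{\rho_0}\Big)\ell(dt).
$$
This limits mode dropping: it is a coverage guarantee in the sense of Chen et al. (2025). Errors at noise variances $e^{2t}-1\gg\rho_0/r$ matter almost only through the common factor $e^{\mathcal L}$. By comparison, Markov's inequality applied to (1) gives $\mu(G\le-r)\le\mathcal L/\phi(-\mathcal L-r)$, which tends to one as $\mathcal L$ grows.

## 4. Extending the Bound to General Data and Samplers

Let $f\in L^2(\mu)$ have mean zero and variance one, and put $f_t(X_t)=\mathbb E[f(X_0)|X_t]$. Let $\Lambda_f$ be the probability measure with $\Lambda_f([t,T])=\int f_t^2\,d\mu_t$, and set
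$$
H_\mu(w)=\sup_f\int\frac{\Lambda_f(dt)}{w(t)} .
$$
Under the $\rho_0$-PI, the maximal correlation bound of Klartag and Ordentlich (2024, Theorem 1.1) reads $\Lambda_f([t,T])\le\eta(t)$. Hence $H_\mu\le H$. Linear functions give equality for $\mu=\mathrm N(0,\rho_0I)$.

A *discrete sampler* on a grid $T=t_0>\dots>t_N=0$ is any law $Q$ on $(\mathbb R^d)^{N+1}$. Its last marginal is $\nu$. Let $P$ be the law of $(X_{t_0},\dots,X_{t_N})$, and write $\mathrm{KL}(P|Q)=\sum_{k=0}^N\ell_k$ by the chain rule. The loss measure is now $\ell=\sum_k\ell_k\delta_{t_k}$, so it includes discretization errors. Early stopping at level $t$ amounts to replacing $\mu$ by $\mu_t$.

**Theorem 4.1.** *For every $\mu$, every model or discrete sampler, and every weight,*
$$
\mathrm{KL}_{4\mathcal L}(\mu|\nu)\le4H_\mu(w)\,\mathcal L_w .
$$

**Proposition 4.2.** *Fix $\mu$, $T$ and $w$. If $\mathrm{KL}_{C_1\mathcal L}(\mu|\nu)\le C_2\mathcal L_w$ for all models, then $C_2\ge H_\mu(w)$. In particular:*

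1. *for $\mu=\mathrm N(0,\rho_0I)$, the constant $H(w)$ in Theorem 3.3 is optimal for every weight;*
2. *the conclusion of Theorem 3.3 holds with $\eta(t)=\rho_0/(\rho_0+e^{2t}-1)$ if and only if $\mu$ satisfies the $\rho_0$-PI.*

Together, these results determine the admissible weights at trimming level $4\mathcal L$ within a factor of four, for each data distribution.

## 5. Conclusion

The score matching loss is a threshold for individual log-likelihood ratios. High-noise errors can waste generated mass at their full cost in (1). Uneven underweighting of the data requires errors at low noise.

**Limitations & future works.** Our bounds say nothing about where the trimmed mass goes, so they do not control unbounded statistics. We treat only non-increasing weights. The endpoint $\alpha=r$ in Theorem 3.5 and the best absolute constants in Theorem 4.1 remain open. We have not tested the bounds on trained models.

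---

Appendix A justifies the flow computations. Appendices B and C prove the results of Sections 3 and 4.

## A. Additional technical background

### A.1 Reduction to the regular setting

**Lemma A.1.** *It suffices to prove the bounds of Theorems 3.3 and 3.5 in the regular setting.*

*Proof.* Let
$$
E_c(\mu|\nu)=\sup\Big\{\int g\,d\mu-e^c\int g\,d\nu:\ g\in C(\mathbb R^d,[0,1])\Big\},
$$
so that $E_{\mathcal L+r}=\int(1-e^{G+r})_+\,d\mu$. For $r<r'$,
$$
(1-e^{r-r'})\,\mu(G\le-r')\le E_{\mathcal L+r}\le\mu(G\le-r).
$$
Since the condition $\alpha<r$ is open, Theorem 3.5 is equivalent to the same statement for $E_{\mathcal L+r}$.

Both $E_c$ and $\mathrm{KL}_c$ are lower semicontinuous in $(c,\mu,\nu)$ for weak convergence. For $E_c$ this is immediate. For $\mathrm{KL}_c$, measures $\tilde\nu_n\le e^{c_n}\nu_n$ form a tight sequence, their limit points satisfy the limiting constraint, and KL is jointly lower semicontinuous. This also shows that the minimum in Definition 2.1 is attained.

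Fix $t_*\in(0,T)$, and let $P$ be the law of the true backward process run down to noise level $t_*$. Both backward equations are non-explosive and have locally bounded drifts. By Girsanov's theorem, localized to balls, the law of the model has $P$-density
$$
Z=\frac{d\pi}{d\mu_T}(X_T)\exp\Big(\frac1{\sqrt2}\int\langle\varepsilon,d\bar B\rangle-\frac14\int\|\varepsilon\|^2dt\Big), \tag{3}
$$
where $\bar B$ drives the backward process. In particular, $\mathbb E_PZ=1$.

Choose $\varepsilon^n\in C_c^\infty((t_*,T)\times\mathbb R^d)$ converging to $\varepsilon$ in $L^2(\mu_t\,dt)$. By truncating, smoothing and renormalizing, choose regular $\pi^n$ with $\log(d\pi^n/d\mu_T)\to\log(d\pi/d\mu_T)$ in $L^1(\mu_T)$. Then $Z^n\to Z$ in probability and $\mathbb E_PZ^n=1$, so $Z^n\to Z$ in $L^1$. Hence $\nu^n_{t_*}\to\nu_{t_*}$ and $\ell^n\to\ell|_{[t_*,T]}$ in total variation.

After a time shift, these approximations are regular for the data law $\mu_{t_*}$. The bounds therefore hold for $(\mu_{t_*},\nu_{t_*})$, with $\eta$ replaced by $\eta/\eta(t_*)$. Let $t_*\to0$, and conclude by path continuity and lower semicontinuity. ∎

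### A.2 Proof of Lemma 3.2

Let $\mathcal A=\Delta-\langle x,\nabla\rangle$, and consider
$$
(\partial_t+\mathcal A)v_t=p_t^{-1}\,\nabla\!\cdot(p_tv_t\varepsilon_t),\qquad v_T=d\pi/d\mu_T. \tag{4}
$$
This is a backward Kolmogorov equation with drift $-x-\varepsilon_t(x)$ and a smooth, compactly supported potential. The Feynman–Kac formula gives a smooth solution that is bounded above and away from zero, with bounded spatial derivatives.

For $f\in C^2$, Itô's formula along $X$ gives
$$
\frac d{dt}\int f(v_t)\,d\mu_t=\int f''(v_t)\|\nabla v_t\|^2d\mu_t+\int f'(v_t)\,\nabla\!\cdot(p_tv_t\varepsilon_t)\,dx .
$$
Integration by parts gives the stated formula. It extends to piecewise $C^2$ functions by mollification, because $\nabla v_t=0$ almost everywhere on each level set of $v_t$.

It remains to identify $v_t\mu_t$ with $\nu_t$. Taking $f(v)=v$ shows that $v_t\mu_t$ has mass one. By (4), it solves the Fokker–Planck equation of the model. The drift is integrable against it, since $v$, $\mathbb E\|X_t\|$ and $\mathbb E\|\nabla\log p_t(X_t)\|$ are bounded. A weakly continuous probability solution with integrable coefficients is the marginal flow of a weak solution of the SDE (Trevisan, 2016, Theorem 2.5). Uniqueness in law for locally bounded drifts concludes the proof. ∎

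## B. Omitted proofs of Section 3

### B.1 Proof of Proposition 3.1

Let $s^\theta$ be the exact score of the noising process with marginals
$$
\zeta_t^z=e^{-L}\mu_t+(1-e^{-L})\,\mathrm N(e^{-t}z,I).
$$
Put $k_z(t)=\mathrm{KL}(\mu_t|\zeta^z_t)\le L$. The ratio $d\mu_t/d\zeta_t^z$ is a bounded martingale along the reversal of this process. Itô's formula for $x\log x$ gives the relative de Bruijn identity $\ell([0,t))=k_z(0)-k_z(t)$.

Fix $t$ and let $\|z\|\to\infty$. On each ball $A$, the measure $\zeta_t^z$ converges to $e^{-L}\mu_t$ in total variation. Data processing gives
$$
\liminf k_z(t)\ge L\mu_t(A)+\mu_t(A^c)\log\mu_t(A^c).
$$
Enlarging $A$ shows that $k_z(t)\to L$.

Now take $\pi=\gamma^d$, and let $T=T(z)$ grow so fast that $k_z(T)$, $\mathrm{KL}(\mu_T|\gamma^d)$ and $\mathrm{TV}(\zeta_T^z,\gamma^d)$ tend to zero. Claim 1 follows. Moreover $\mathrm{TV}(\nu,\zeta^z_0)\to0$, so $\nu\to e^{-L}\mu$ in total variation on each ball. This gives $G\to0$ in probability and, as above, $\liminf\mathrm{KL}(\mu|\nu)\ge L$. Finally, $\mathrm{KL}_c\ge\mathrm{KL}-c$. ∎

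### B.2 Proof of Theorem 3.3

We work in the regular setting and rescale $w$ so that $H(w)=1$. Define $a(t)$ by
$$
\frac{\eta(t)}{a(t)}=\int_{[t,T]}\frac{d\Lambda}{w}.
$$
This function is positive and Lipschitz. Since $w$ is non-increasing,
$$
a(0)=1,\qquad a(T)=w(T),\qquad a\le w,\qquad a'=-\frac2\rho\,a\Big(1-\frac aw\Big)\quad\text{a.e.} \tag{5}
$$

**Step 1: the trimmed law.** Choose $\kappa\ge1$ such that $\tilde v=(e^{\mathcal L}v_0)\wedge\kappa$ has $\mu$-integral one. This is possible by continuity, since $v_0$ is bounded. Then $\tilde\nu=\tilde v\mu$ satisfies $\tilde\nu\le e^{\mathcal L}\nu$. If $\kappa=1$, then $\tilde\nu=\mu$ and we are done. Otherwise put $\beta=1-1/\kappa\in(0,1)$.

**Step 2: the functional.** Let $j(x)=\phi(x)$ for $x\le0$ and $j(x)=x^2/2$ for $x\ge0$. This function is convex and $C^2$, and $j(x)\le\phi(x)\wedge(x^2/2)$. For $a>0$, set
$$
h_a(x)=\int_0^xa\,j'\big(y\wedge(\beta/a)\big)\,dy .
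$$
Direct computation gives $h_a\le a\phi$, as well as
$$
\partial_ah_a(x)=j\big(x\wedge(\beta/a)\big),\qquad h_a''(x)-h_a'(x)+\beta=(\beta+a-ax_+)\,\mathbf 1_{\{x<\beta/a\}} . \tag{6}
$$
Define
$$
V(t)=\min_{m\in\mathbb R}\int\big[h_{a(t)}(u_t-m)-\beta u_t\big]\,d\mu_t .
$$
The minimum is attained at some $m_t\in[\inf u_t,\sup u_t]$.

The integral is $C^1$ in the three variables $(t,a,m)$. This follows from Lemma 3.2 and dominated convergence, using again that $\nabla u_t$ vanishes almost everywhere on level sets. Thus $V$ is Lipschitz, and at almost every $t$ it can be differentiated with $m=m_t$ held fixed. Writing $y=(u_t-m_t)\wedge(\beta/a)$, we get
$$
V'=\int\psi\,\big(\|\nabla u_t\|^2-\langle\varepsilon_t,\nabla u_t\rangle\big)d\mu_t+a'\int j(y)\,d\mu_t. \tag{7}
$$
Here $\psi$ is the second expression in (6), evaluated at $u_t-m_t$.

**Step 3: the flow.** Young's inequality gives
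$$
\psi\,\langle\varepsilon_t,\nabla u_t\rangle\le\frac{\beta+w}{4}\|\varepsilon_t\|^2+\frac{\psi^2}{\beta+w}\|\nabla u_t\|^2 .
$$
Where $u_t-m_t<\beta/a$, we have $\psi\in[a,a+\beta]$. The concave function $\psi\mapsto\psi(1-\psi/(\beta+w))$ takes the endpoint values
$$
a\Big(1-\frac a{\beta+w}\Big)\qquad\text{and}\qquad\frac{a+\beta}{w+\beta}\,(w-a).
$$
Both are at least $a(1-a/w)$, because $a\le w$. Elsewhere $\psi=0$ and $\nabla y=0$ almost everywhere. By (5) and (7),
$$
V'\ge-(\beta+w)\dot\ell+a\Big(1-\frac aw\Big)\Big[\int\|\nabla y\|^2d\mu_t-\frac2\rho\int j(y)\,d\mu_t\Big].
$$
Optimality of $m_t$ means that $\int j'(y)\,d\mu_t=0$. So the convex function $c\mapsto\int j(y-c)\,d\mu_t$ is minimal at $c=0$. Comparing with $c=\int y\,d\mu_t$ gives $\int j(y)\,d\mu_t\le\frac12\mathrm{Var}_{\mu_t}(y)$. By the Poincaré inequality, the bracket is nonnegative.

Taking $m=0$ and using $h_a\le a\phi$ gives $V(T)\le(\beta+w(T))\,\mathrm{KL}(\mu_T|\pi)$. Integrating in time,
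$$
V(0)\le\beta\mathcal L+\mathcal L_w . \tag{8}
$$

**Step 4: comparison with the trimmed law.** The Legendre transform of $h_1$ is $h^*(g)=g^2/2$ on $[0,\beta]$, and $h^*(g)=(1+g)\log(1+g)-g$ on $(-1,0]$. We claim that
$$
\kappa\,h^*\Big(\frac{z-1}\kappa\Big)\le z\log z-z+1\qquad(0<z\le\kappa). \tag{9}
$$
Both sides vanish with their first derivatives at $z=1$. The second derivative of the left side is $1/\kappa$ for $z\ge1$ and $1/(\kappa+z-1)$ for $z\le1$. It is at most $1/z$ in both cases, which proves (9).

The function $g=(\tilde v-1)/\kappa$ has mean zero and takes values in $(-1,\beta]$. Fenchel's inequality gives
$$
V(0)\ge\int\big[(g-\beta)u_0-h^*(g)\big]\,d\mu.
$$
Now $g-\beta=\tilde v/\kappa-1$, and $u_0=\log\tilde v-\mathcal L$ wherever this factor is nonzero. Therefore, by (9),
$$
V(0)\ge\beta\mathcal L+\mathrm{KL}(\mu|\tilde\nu)+\int\Big[\frac{\tilde v\log\tilde v}{\kappa}-h^*(g)\Big]d\mu\ \ge\ \beta\mathcal L+\mathrm{KL}(\mu|\tilde\nu).
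$$
Together with (8), this gives $\mathrm{KL}(\mu|\tilde\nu)\le\mathcal L_w$. ∎

### B.3 Proof of Corollary 3.4

Let $\tilde\nu$ attain $\mathrm{KL}_{\mathcal L}(\mu|\nu)$, and let $\tilde v$ be the $\mu$-density of its absolutely continuous part. Then $\log\tilde v\le G$ and $\int\phi(\log\tilde v)\,d\mu\le K$. The first bound follows because $\phi$ is nonnegative and decreases on $(-\infty,0]$.

For the second, use $G_-\le(\log\tilde v)_-\le\phi(\log\tilde v)+(1-\tilde v)_+$ and Pinsker's inequality. For the third, write $\nu$ as a mixture giving weight $e^{-\mathcal L}$ to $\tilde\nu$, and apply Pinsker's inequality again. ∎

### B.4 Proof of Theorem 3.5

We work in the regular setting and put $y_t=e^{\mathcal L}v_t$, so that $y_0=e^G$. The next lemma is Gross's computation with an error term.

**Lemma B.1.** *Let $b,m>0$, and consider one of the two cases:*

- *(i) $g(y)=(y+b)^{-1}$, $\varsigma=1$, $n>0$, $M=(n+1)b^{-n}$;*
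- *(ii) $g(y)=(1-y/m)_+$, $\varsigma=-1$, $n\ge3$, $M=n$.*

*Let $\delta\in(0,1)$, let $n(t)+\varsigma$ be proportional to $\eta(t)^{1-\delta}$, and set $J(t)=\int g(y_t)^{n(t)}d\mu_t$. Wherever $J>0$,*
$$
-\frac d{dt}\frac{\log J}{n}\le\frac{M}{\delta J}\,\dot\ell .
$$

*Proof.* Put $F=g(y_t)^n$. In both cases, the function $\psi$ of Lemma 3.2 satisfies
$$
0\le\psi\le nM,\qquad \psi\|\nabla u_t\|^2=4\,\frac{n+\varsigma}{n}\,\|\nabla\sqrt F\|^2 .
$$
Use $\langle\varepsilon_t,\nabla u_t\rangle\le\delta\|\nabla u_t\|^2+\|\varepsilon_t\|^2/(4\delta)$, and then the LSI. This gives
$$
\frac d{dt}\frac{\log J}{n}\ge\frac{\mathrm{Ent}_{\mu_t}(F)}{n^2J}\Big[n'+(1-\delta)\frac2\rho(n+\varsigma)\Big]-\frac{M}{\delta J}\,\dot\ell .
$$
The bracket vanishes by the choice of $n$. ∎

**Constants.** Choose $\alpha<\alpha_1<r_1<r$ and $m\in(e^{-r},e^{-r_1})$. Set $b=e^{-r_1}-m$ and $\vartheta=\sqrt{\alpha_1/r_1}<1$. Fix $z_0>1$ so large that
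$$
\frac{r_1}{z_0}<\frac{\log(1/b)}{z_0}<\alpha_1-\alpha . \tag{10}
$$
Below, $C$ denotes constants depending only on $(\alpha,r)$.

Let $z(t)=1/\eta(t)$ and $K=\int e^{-\alpha z}d\ell$. The case $K=0$ is trivial, so write $K=e^{-\alpha_1z_1}$. We may assume that $z_1$ exceeds any given constant, since otherwise $CK\ge1$. We have
$$
\ell(\{z\le z_1\})\le e^{-(\alpha_1-\alpha)z_1}. \tag{11}
$$
Also $\int\phi(u_t)\,d\mu_t=\mathrm{KL}(\mu_t|\nu_t)\le\mathcal L$. Markov's inequality then gives, for all $t$,
$$
\mu_t(y_t<m)\le\mu_t(v_t<m)\le C\mathcal L . \tag{12}
$$
If $z(T)\le z_0$, then $\mathcal L\le CK$ and (12) proves the theorem. Otherwise choose $t_0<T$ with $z(t_0)=z_0$.

**Step 1: reverse hypercontractivity.** We show that
$$
\mu_{t_0}(y_{t_0}<m)\le Ce^{-\vartheta r_1z_1/z_0}. \tag{13}
$$
If $z(T)\le z_1$, this follows from (10)–(12). Otherwise let $t_1<T$ be the first time at which $z=z_1$. Apply case (i) on $[t_0,t_1)$ with
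$$
\delta=\frac{\log(1/\vartheta)}{\log(z_1/z_0)},\qquad 1+n(t)=\Big(\frac{z_1}{z(t)}\Big)^{1-\delta},\qquad \bar n:=n(t_0)=\frac{\vartheta z_1}{z_0}-1 .
$$
As $t\uparrow t_1$, we have $n(t)\to0$, and hence
$$
\frac{\log J}{n}\to-\int\log(y_{t_1}+b)\,d\mu_{t_1}\le\mathrm{KL}(\mu_{t_1}|\nu_{t_1})-\mathcal L\le0 .
$$
Whenever $(\log J)/n$ is positive, $J\ge1$. Integrating Lemma B.1 and using (11), we obtain
$$
\log J(t_0)\le\delta^{-1}\,\bar n(1+\bar n)\,b^{-\bar n}\,e^{-(\alpha_1-\alpha)z_1}.
$$
By (10), this is at most one for large $z_1$. On $\{y_{t_0}<m\}$ we have $g^{\bar n}\ge e^{r_1\bar n}$, so Markov's inequality gives (13).

**Step 2: direct hypercontractivity.** Apply case (ii) on $[0,t_0]$ with
$$
n(t)-1=(n_0-1)\Big(\frac{z_0}{z(t)}\Big)^{1-\delta}.
$$
Here $n_0\ge3$ is large and $\delta$ is small, both depending only on $(\vartheta,z_0)$, so that $n(0)/n_0\ge\vartheta z_0$.

The function $\Theta(t)=J(t)^{n(0)/n(t)}$ is continuous. It is at most $J(t)$, because $J\le1$ and $n(t)\le n(0)$. Lemma B.1 therefore gives $-\Theta'\le\delta^{-1}n(0)^2\,\dot\ell$ wherever $\Theta>0$. Since $J(t_0)\le\mu_{t_0}(y_{t_0}<m)$, (13) yields
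$$
J(0)\le J(t_0)^{\vartheta z_0}+C\ell([0,t_0])\le Ce^{-\vartheta^2r_1z_1}+Ce^{\alpha z_0}K\le CK .
$$
On $\{G\le-r\}$ we have $g(y_0)\ge1-e^{-r}/m>0$. Hence $\mu(G\le-r)\le CK$.

**Optimality.** Take $\mu=\mathrm N(x_0,I)$ with $e^{-2T}\|x_0\|^2=2r$, the exact score, and $\pi=\gamma^d$. Then $\rho_t=1$, $\ell=r\delta_T$ and $\nu=\mathrm N((1-\eta)x_0,I)$, where $\eta=\eta(T)=e^{-2T}$. Under $\mu$, the gap $G$ is Gaussian with mean $(1-\eta)r$ and variance $2\eta r$. Thus
$$
\mu(G\le-r)=\exp\big(-(1+o(1))\,r/\eta\big)\qquad(T\to\infty),
$$
which rules out $\alpha>r$. ∎

## C. Omitted proofs of Section 4

### C.1 Proof of Theorem 4.1

Let $\chi(x)=\mathrm{sign}(x)\big(\sqrt{1+2|x|}-1\big)$. Its inverse is $y\mapsto y+y|y|/2$. Since $|\chi''|\le\chi'\le1$, the map $z\mapsto\chi(c+\log z)$ is concave for every $c$.

The derivative $\chi'$ is even and decreases on $[0,\infty)$. Therefore, for all $x$ and $y$,
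$$
\big(\chi(y+x)-\chi(y)\big)^2\le4\chi(|x|/2)^2\le\frac{4x^2}{2+|x|}\le4\phi(x). \tag{14}
$$
The last step uses $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$.

**Lemma C.1.** *If $\mathbb Ee^U\le1$ and $\mathbb EU=-L$, then $\mathbb E\chi(4L+U)\ge0$.*

*Proof.* Put $c=4L$, and suppose first that $L\le2/9$. Then $\chi(c)=2c/(1+\sqrt{1+2c})\ge3L$. Moreover,
$$
\chi(c+x)\ge\chi(c)+\chi'(c)x-\min(x^2/2,|x|)\ge\chi(c)+\chi'(c)x-2\phi(x).
$$
Since $\mathbb E\phi(U)\le L$, the expectation is at least $\chi(c)-3L\ge0$.

Now suppose that $L\ge2/9$. By concavity on $[0,\infty)$, the chord of $\chi$ between $y<c$ and $c$ has slope at most $\chi(c)/c$ if $y\ge0$. If $y<0$, its slope is at most $2\chi(c/2)/c\le\sqrt2\,\chi(c)/c$. Hence $\chi(c+x)\ge\chi(c)(1-\sqrt2\,x_-/c)$. It remains to note that $x_+\le e^{x-1}$, so $\mathbb EU_-=L+\mathbb EU_+\le L+1/e\le c/\sqrt2$. ∎

Consider a discrete sampler. All expectations are under $P$. Let $\mathcal F_k=\sigma(X_{t_0},\dots,X_{t_k})$, with $\mathcal F_{-1}$ trivial, and let $Z_k=1/(dP/dQ)|_{\mathcal F_k}$. This is a positive supermartingale with $Z_{-1}=1$ and $\mathbb E\log(Z_{k-1}/Z_k)=\ell_k$. Also $\mathbb E[Z_N|X_0=\cdot\,]\,\mu\le\nu$. Set
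$$
S=\chi(4\mathcal L+\log Z_N),\qquad W=\mathbb E[S|X_0]-\mathbb ES .
$$

**Step 1: the variance of $W$.** By (14), $S\in L^2$. Let $S_k$ and $W_k$ be the conditional expectations given $\mathcal F_k$. For $k\ge-1$,
$$
\mathbb E(S-S_k)^2\le\mathbb E\big(S-\chi(4\mathcal L+\log Z_k)\big)^2\le4\,\mathbb E\,\phi\Big(\log\frac{Z_N}{Z_k}\Big)\le4\sum_{i>k}\ell_i .
$$
The numbers $w_k=w(t_k)$ are non-decreasing in $k$. Summation by parts gives $\sum_kw_k\,\mathbb E(S_k-S_{k-1})^2\le4\mathcal L_w$.

If $W\ne0$, write $W=\|W\|_2\,f(X_0)$. By the Markov property,
$$
\mathbb E(W_k-W_{k-1})^2=\|W\|_2^2\,\Lambda_f([t_k,t_{k-1})),
$$
where the interval is read as $\{T\}$ for $k=0$. On this interval $w\le w_k$. The Cauchy–Schwarz inequality gives
$$
\|W\|_2^2=\mathbb E[WS]=\sum_k\mathbb E\big[(W_k-W_{k-1})(S_k-S_{k-1})\big]\le\|W\|_2\sqrt{4H_\mu(w)\,\mathcal L_w}.
$$

**Step 2: the trimmed law.** Lemma C.1 and Jensen's inequality give $W\le\chi(4\mathcal L+\log\mathbb E[Z_N|X_0])$. Define $\tilde v=1+W$ if $W\ge0$, and $\tilde v=e^{W-W^2/2}$ if $W<0$. Then
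$$
1+W\le\tilde v\le e^{\chi^{-1}(W)}\le e^{4\mathcal L}\,\mathbb E[Z_N|X_0],\qquad \tilde v-1-\log\tilde v\le W^2 .
$$
In particular $\mathbb E\tilde v\ge1$. Thus $\tilde\nu=\tilde v\mu/\mathbb E\tilde v$ satisfies $\tilde\nu\le e^{4\mathcal L}\nu$, and
$$
\mathrm{KL}(\mu|\tilde\nu)=\log\mathbb E\tilde v-\mathbb E\log\tilde v\le\mathbb EW^2\le4H_\mu(w)\,\mathcal L_w .
$$

**Step 3: continuous time.** A model observed on a grid is a discrete sampler with $\ell_0=\ell(\{T\})$. The Markov property and Girsanov's theorem give $\ell_k\le\ell([t_k,t_{k-1}))$ for $k\ge1$. Apply the discrete bound and let the mesh tend to zero. The sums converge because $w$ is monotone and $\ell$ has no atom in $[0,T)$. ∎

### C.2 Proof of Proposition 4.2

The map $f\mapsto\int w^{-1}d\Lambda_f$ extends to a bounded quadratic form, so it suffices to consider bounded $f$ of mean zero and variance one. Along the backward process, $f_t(X_t)$ is a bounded martingale that converges to $f(X_0)$ as $t\downarrow0$. Itô's formula gives
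$$
f(X_0)=f_T(X_T)+\sqrt2\int\langle\nabla f_t,d\bar B\rangle . \tag{15}
$$
Hence $\Lambda_f$ has density $2\int\|\nabla f_t\|^2d\mu_t$ on $[0,T)$. This variance identity is also central in Giapitzakis et al. (2026).

Let $D\subset(0,T]\times\mathbb R^d$ be compact. For small $\tau>0$, consider the model
$$
\varepsilon_t=\frac{2\tau\,\mathbf 1_D\nabla f_t}{w(t)},\qquad\frac{d\pi}{d\mu_T}=1+\frac{\tau f_T}{w(T)},
$$
and put
$$
\Gamma=\int\frac{f_T^2}{w(T)}\,d\mu_T+2\iint_D\frac{\|\nabla f_t\|^2}{w(t)}\,d\mu_t\,dt .
$$
Then $\mathcal L=O(\tau^2)$ and $\mathcal L_w=\tau^2\Gamma/2+O(\tau^3)$. Since $\varepsilon/\tau$ is bounded, (3) has a first-order expansion in $L^2$ with remainder $O(\tau^2)$. Combined with (15), it gives $\int f\,d\nu=\tau\Gamma+O(\tau^2)$.

Any probability measure $\tilde\nu\le e^{C_1\mathcal L}\nu$ is within $O(\tau^2)$ of $\nu$ in total variation. The Donsker–Varadhan formula then gives
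$$
\mathrm{KL}(\mu|\tilde\nu)\ge\int\log(1-\tau\Gamma f)\,d\mu-\log\int(1-\tau\Gamma f)\,d\tilde\nu=\frac{\tau^2\Gamma^2}{2}+O(\tau^3).
$$
Therefore $C_2\ge\Gamma$. Enlarging $D$ and optimizing over $f$ proves that $C_2\ge H_\mu(w)$. Claim 1 follows because $H_\mu=H$ for Gaussian data.

In Claim 2, sufficiency is Theorem 3.3. Conversely, if its conclusion holds, then $H_\mu(w)\le H(w)$ for all weights. Take $w=1$ on $[t,T]$ and let $w\to\infty$ on $[0,t)$. This gives $\int f_t^2\,d\mu_t\le\eta(t)$ for all normalized $f$.

The adjoint of $f\mapsto f_t$ is the Ornstein–Uhlenbeck operator $P_t$. Hence $\mathrm{Var}_\mu(P_tg)\le\eta(t)\mathrm{Var}_{\mu_t}(g)$ for $g\in C_c^\infty$, that is,
$$
(1-\eta(t))\,\mathrm{Var}_{\mu_t}(g)\le\int\big[P_t(g^2)-(P_tg)^2\big]d\mu=2t\int\|\nabla g\|^2d\mu+o(t).
$$
Since $1-\eta(t)=2t/\rho_0+o(t)$, letting $t\to0$ gives the $\rho_0$-PI. ∎
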